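# Effective Variance: Minimax Regret of Linear Contextual Bandits for Arbitrary Context Distributions and Variance Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-dependent regret in linear bandits is understood at two extremes. If the decision sets may be tailored to the noise levels, He and Gu (2025) showed that the rate $d\sqrt{\sum_k\sigma_k^2}$ is unavoidable for every variance sequence. If the decision set never changes, their bound fails and a harmonic mean of the variances governs the simple regret (Zhao et al., 2026). Neither result covers i.i.d., drifting or recurring contexts.

We give one formula for all these cases. It applies to any sequence of independent context–variance pairs with arbitrary laws. Choose a set of contexts and a prefix of the horizon, discard at most $m$ of the least noisy rounds that fall in both, and multiply the number of remaining rounds by the harmonic mean of their variances. The *effective variance* $\Lambda_m$ is the largest value obtained in this way. We prove that the minimax regret is $\Omega(d\sqrt{\Lambda_{d/64}})$ whenever $\Lambda_{d/64}\ge d^2$, and is always $\tilde O(d\sqrt{\Lambda_{\tilde O(d)}}+d)$. For non-atomic context laws with $\Lambda_d\ge d^2$, it is therefore $\tilde\Theta(d\sqrt{\Lambda_d})$. For i.i.d. contexts this rate can be polynomially far from both extremes.

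The upper bound is attained by an index policy that uses no confidence sets and needs only finite noise variance. Its analysis chains the increments of the ridge estimator over time. We also prove high-probability lower bounds for adaptive variances, including one against the strong adversary that defeats all bounds based on total variance.

## 1 Introduction

In a linear contextual bandit, a learner repeatedly picks a feature vector in $\mathbb R^d$ from a decision set and observes a noisy linear reward. Let the noise in round $k$ have variance $\sigma_k^2$, and put $\Lambda^{\rm tot}=\sum_{k=1}^K\sigma_k^2$. Regret $\tilde O(d\sqrt{\Lambda^{\rm tot}}+d)$ is achievable (Zhou and Gu, 2022; Zhao et al., 2023), and it is optimal sequence by sequence.

**Theorem 1.1 (Theorem 4.1, He and Gu 2025).** *Let $d>1$ and fix a variance sequence with $\Lambda^{\rm tot}\ge1+384d^2$. Every algorithm has expected regret $\Omega(d\sqrt{\Lambda^{\rm tot}}/\log K)$ on some linear contextual bandit with these variance bounds.*

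The hard instance gives orthogonal decision sets to rounds of different noise levels, so that quiet rounds teach nothing about noisy ones. He and Gu pointed out that some such freedom is needed: with a fixed decision set, $d$ noiseless rounds solve the problem. For that setting the following is known.

**Theorem 1.2 (Zhao et al. 2026).** *With a fixed decision set and $\sigma_k$-sub-Gaussian noise, simple regret $\tilde O(d/\sqrt S)$ is achievable, where $S$ is the sum $\sum_k\sigma_k^{-2}$ with its $\tilde O(d)$ largest terms removed.*

Most contextual problems fall under neither theorem. Contexts are sampled from a population, the population may drift, users return, and some users are noisier than others. Quiet rounds then teach something about noisy ones, but not everything. To our knowledge, the minimax regret for a given variance sequence was unknown even for i.i.d. contexts. This leads to the question:

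> *For given context distributions and given variances, what quantity determines the minimax regret?*

### 1.1 Our Contributions

The answer is the effective variance of Definition 3.1. Theorem 4.1 bounds the minimax regret by it from both sides, for every sequence of laws of context–variance pairs. The total variance and the harmonic mean are two special cases.

A simple example already shows a third rate. Suppose that $n$ noiseless rounds are followed by $K-n$ rounds of unit variance, where $Cd\log K\le n\le K/(2d)$.

| Contexts | Minimax regret |
|---|---|
| Arbitrary | $\tilde\Theta(d\sqrt K)$ |
| I.i.d. (this paper) | $\tilde\Theta(d\sqrt{Kd/n})$ |
| Fixed | $\tilde O(d)$ |

Theorems 5.1–5.3 treat variances chosen adaptively by an adversary who cooperates with the learner. The proofs rest on three ideas.

- **A variation bound for ridge regression.** The standard analysis bounds the squared error of a single estimate by $\tilde O(d)$. We show that, in expectation, the same budget covers the *sum* of the squared increments of the estimator along any fixed partition of time.
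- **Chaining over time.** We assign each context to the last dyadic time block in which its estimates move. This splits the regret into pieces of exactly the form that defines the effective variance. Optimism with the usual radius can lose a factor $\sqrt d$ here (Remark 4.5).
- **A switched hypercube.** One hypercube, offered only on a well-chosen set of contexts, gives the lower bound. Its analysis charges at most one dimension to a noiseless round.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. The letters $c,C,C_0$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log K$. Throughout, $K\ge2$ and
$$L=\lceil\log_2K\rceil+1,\qquad \Gamma=d\log(1+K^3),\qquad \bar m=10\,\Gamma .$$

## 2 Related Work

**Heteroscedastic Linear Bandits.** Kirschner and Krause (2018) and Zhou et al. (2021) developed the variance-weighted ridge regression that we use. Zhou and Gu (2022) obtained the total-variance rate, and Zhao et al. (2023) obtained it without observing the variances. The closest upper bound is that of Zhao et al. (2026), from whom we take the idea of discarding the $\tilde O(d)$ quietest rounds. They observe each variance only after acting, but they need a fixed decision set and do not characterize cumulative regret. Under homogeneous noise, Hanna et al. (2023) reduced i.i.d. contexts to a fixed decision set at essentially no cost. The table above shows that the two problems separate under heteroscedastic noise.

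**Lower Bounds for Linear Contextual Bandits.** Jia et al. (2024) proved variance-dependent lower bounds for the worst sequence within a budget. He and Gu (2025) treated every sequence and introduced the cooperating adversaries of Section 5. Appendix B borrows their device of running many sub-instances in orthogonal coordinates. Zhao et al. (2026) proved a simple-regret lower bound in which no rounds are discarded, so it vanishes as soon as one variance does. Gaussian priors for linear bandit lower bounds appear in Rusmevichientong and Tsitsiklis (2010). Hiding the difficulty in a rare set is classical in PAC learning (Ehrenfeucht et al., 1989).

**Quadratic Bonuses.** Bonuses proportional to $\|x\|_{V^{-1}}^2$ appear in Jun et al. (2017), Xu and Zeevi (2020), Hung et al. (2021) and Oh and Lee (2026), under homogeneous noise. Xu and Zeevi also evaluate past policies on counterfactual contexts, as our analysis does. Our index belongs to this family, with the bonus divided by the current variance.

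## 3 Preliminaries

Let $\mathcal Z$ be a standard Borel space of contexts. An *instance* consists of a vector $\mu\in\mathbb R^d$ with $\|\mu\|_2\le1$, a noise mechanism, and decision sets $\mathcal D(z)=\{\phi(z,a):a\in\mathcal A\}$. Here $\mathcal A$ is any finite set, and $\phi$ is measurable with $\|\phi\|_2\le1$. Round $k\in[K]$ proceeds as follows.

1. A pair $(z_k,\sigma_k)\in\mathcal Z\times[0,1]$ is generated and revealed, together with $\mathcal D(z_k)$.
2. The learner picks $x_k\in\mathcal D(z_k)$.
3. The learner observes $r_k=\langle\mu,x_k\rangle+\epsilon_k$. Given the past and $(z_k,\sigma_k,x_k)$, the noise $\epsilon_k$ has mean zero and variance at most $\sigma_k^2$.

The gap of an action is $\Delta(z,x)=\max_{y\in\mathcal D(z)}\langle\mu,y-x\rangle$, and $\mathrm{Regret}(K)=\sum_k\Delta(z_k,x_k)$. We consider two settings.

- **Prefixed Schedule.** The pairs $(z_k,\sigma_k)\sim P_k$ are independent and exogenous, and $\mathbf P=(P_1,\dots,P_K)$ is given. Point masses are allowed, and $\sigma_k$ may depend on $z_k$. The minimax regret $\mathfrak R_d(\mathbf P)$ is the infimum over algorithms of the supremum over instances of $\mathbb E[\mathrm{Regret}(K)]$.
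- **Adaptive Schedule.** The pairs may depend on the history. Then $P_k$ is the conditional law of $(z_k,\sigma_k)$ given $\mathcal F_k$, where $(\mathcal F_k)$ is a filtration, $\mathcal F_k$ contains everything before round $k$, and "the past" in step 3 includes $\mathcal F_k$.

**Definition 3.1 (Effective variance).** For measurable $B\subseteq\mathcal Z$, $T\in[K]$ and $u>0$, let
$$M=\sum_{k\le T}P_k(z\in B,\ \sigma\le u),\qquad N=\sum_{k\le T}P_k(z\in B,\ \sigma>u),\qquad S=\sum_{k\le T}\int_{\{z\in B,\ \sigma>u\}}\frac{dP_k}{\sigma^2}.$$
With the convention $0/0=0$, define for $m>0$
$$\Lambda_m=\Lambda_m(\mathbf P)=\sup\big\{N^2/S:\ (B,T,u)\text{ satisfies }M\le m\big\}.$$

Thus $M$ is the expected number of discarded rounds, $N$ is the expected number of retained rounds, and $N/S$ is the harmonic mean of the retained variances. The quantity $\Lambda_m$ is nondecreasing in $m$. By Cauchy–Schwarz, $\Lambda_m\le\sum_k\int\sigma^2dP_k\le K$.

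For a deterministic sequence $\sigma_{1:K}$, let $M_{T,u},N_{T,u},S_{T,u}$ be the three sums for $B=\mathcal Z$, and set
$$\Lambda^{\rm fix}_m(\sigma_{1:K})=\sup_{T,u:\ M_{T,u}\le m}\frac{N_{T,u}^2}{S_{T,u}},\qquad \Lambda^{\rm iid}_m(\sigma_{1:K})=\sup_{T,u}\ \min\Big\{1,\frac m{M_{T,u}}\Big\}\frac{N_{T,u}^2}{S_{T,u}},$$
where an empty supremum is zero.

## 4 Minimax Regret with a Prefixed Schedule

### 4.1 Main Results

**Theorem 4.1.** *For every $d\ge1$, $K\ge2$ and prefixed schedule $\mathbf P$,*
$$\frac1{64}\min\Big\{\Lambda_{d/64},\ d\sqrt{\Lambda_{d/64}}\Big\}\ \le\ \mathfrak R_d(\mathbf P)\ \le\ C\,d\sqrt{1+\Lambda_{\bar m}}\ \log^{9/2}K .$$
*The lower bound holds with Gaussian noise, even if the map $z\mapsto\mathcal D(z)$ is known. The upper bound is attained by Algorithm 1 with $b_k\equiv\Lambda_{\bar m}$, which uses nothing else about $\mathbf P$.*

**Algorithm 1.** The input is a nondecreasing sequence $b_k\ge0$. In round $k$:

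1. With $\bar\sigma_s=\max\{\sigma_s,1/K\}$, compute
$$V_k=I+\sum_{s<k}\frac{x_sx_s^\top}{\bar\sigma_s^2},\qquad \hat\mu_k=V_k^{-1}\sum_{s<k}\frac{x_sr_s}{\bar\sigma_s^2}.$$
2. Let $f_k(x)$ be $\langle\hat\mu_k,x\rangle$ clipped to $[-1,1]$, and let
$$g_k(x,\sigma)=\min\Big\{1,\ \frac{\|x\|^2_{V_k^{-1}}}{\max\{\sigma,1/K\}^2}\Big\},\qquad\lambda_k=L^{7/2}\sqrt{1+b_k}.$$
3. Play the $x\in\mathcal D(z_k)$ that maximizes $f_k(x)+\lambda_k\,g_k(x,\sigma_k)$, breaking ties by a fixed order on $\mathcal A$.

The two sides of Theorem 4.1 discard $d/64$ and $O(d\log K)$ rounds, respectively. For non-atomic contexts this difference costs only a logarithmic factor in the regret.

**Corollary 4.2.** *If each $z_k$ has a non-atomic law and $\Lambda_d\ge d^2$, then*
$$c\,d\sqrt{\Lambda_d}\le\mathfrak R_d(\mathbf P)\le C\,d\sqrt{\Lambda_d}\,\log^5K.$$

*Proof.* For fixed $(T,u)$, the map $B\mapsto(M,N,S)$ is a finite non-atomic vector measure. By Lyapunov's theorem its range is convex. So any triple in the range can be multiplied by $t\in(0,1]$, which gives $\Lambda_{tm}\ge t\Lambda_m$. Hence $\Lambda_{d/64}\ge\Lambda_d/64$ and $\Lambda_{\bar m}\le(\bar m/d)\Lambda_d$. Apply Theorem 4.1. ∎

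**Remark 4.3 (The three standard models).** Fix a deterministic variance sequence.

- *Arbitrary decision sets* correspond to $z_k=k$. For $i\in[L-1]$, take $B=\{k:2^{-i}<\sigma_k\le2^{1-i}\}$, $T=K$ and $u=2^{-i}$. Then $M=0$ and $N^2/S\ge\frac14\sum_{k\in B}\sigma_k^2$. Thus $(\Lambda^{\rm tot}-1)/(4L)\le\Lambda_m\le\Lambda^{\rm tot}$ for all $m$, and we recover the rate of Theorem 1.1.
- *A fixed decision set* corresponds to a single context, and then $\Lambda_m=\Lambda_m^{\rm fix}$. This is a cumulative-regret counterpart of Theorem 1.2.
- *I.i.d. contexts* with law $\nu$ multiply all three sums by $\nu(B)$. So $\Lambda_m\le\Lambda_m^{\rm iid}$, with equality for non-atomic $\nu$. The minimax regret over all context laws is therefore $\tilde\Theta(d\sqrt{\Lambda_d^{\rm iid}})$ whenever $\Lambda_d^{\rm iid}\ge d^2$. By Theorem 5.1 below, the choice $b_k\equiv\Lambda_{\bar m}^{\rm iid}$ attains it without knowledge of $\nu$.

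In the example of Section 1.1, $\Lambda^{\rm fix}_{\bar m}=0$ and $\Lambda_d^{\rm iid}=(K-n)d/n$, which gives the table.

**Remark 4.4 (Two further consequences).** First, let the contexts be i.i.d., and let the $\sigma_k$ be independent of them and uniform on $[0,1]$. With $w=T\nu(B)$ and $u<1$, we get $M=wu$ and $N^2/S=wu(1-u)$. Hence $\Lambda_m\le m$. The regret is $\tilde O(d^{3/2})$, although the expected total variance is $K/3$.

Second, let $n$ noiseless rounds with context law $\nu$ precede $K-n$ unit-variance rounds with context law $\nu'$. Then
$$\Lambda_d=(K-n)\sup\{\nu'(B):\nu(B)\le d/n\}.$$
So the value of clean data under covariate shift is governed by the power of the best test of $\nu$ against $\nu'$ at level $d/n$.

**Remark 4.5 (Optimism can lose $\sqrt d$).** Let $d$ contexts appear one after another. Each appears for $n\ge d^2$ unit-variance rounds and then for more than $\bar m$ noiseless rounds. A triple with $M\le\bar m$ involves at most one context that has appeared by time $T$. So $\Lambda_m=n$ for $m\le\bar m$, and the minimax regret is $\tilde\Theta(d\sqrt n)$.

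Now let context $j$ offer the zero vector and the $j$-th basis vector. Let $\mu_j=-\sqrt{d/n}$, and let the realized noise be zero. After $i<n$ pulls of that basis vector, its estimate exceeds $-\sqrt{d/n}$ and its width $\|x\|_{V_k^{-1}}$ is at least $1/\sqrt n$. Any index $\langle\hat\mu_k,x\rangle+\beta\|x\|_{V_k^{-1}}$ with $\beta\ge\sqrt d$ therefore selects it in all $n$ rounds. The total regret is at least $d^{3/2}\sqrt n$.

**Remark 4.6 (Scope).** The bounds match only when the effective variance is at least of order $d^2$, which parallels the hypothesis of Theorem 1.1. When contexts have atoms, $\Lambda_m$ can jump between $m=d/64$ and $m=\bar m$, and then Theorem 4.1 does not determine the rate. The regret itself has such jumps: with one context, it falls from order $d\sqrt K$ to order $d$ as the number of initial noiseless rounds grows from $d/64$ to $d$.

The lower bound also holds for bounded noise, up to an additive $2/K$. Indeed, clipping the Gaussian noise at $C\sqrt{\log K}$ changes the trajectory with probability at most $K^{-2}$.

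### 4.2 Proof of Theorem 4.1

The upper bound is the special case of Theorem 5.1 with deterministic $P_k$. For the lower bound we use the following lemma, proved in Appendix C.1.

**Lemma 4.7.** *Let $\xi\sim\mathcal N(0,I_n)$, standard Gaussians $\eta_1,\eta_2,\dots$ and a $\sigma$-field $\mathcal G_1$ be independent. Let $a_k\in\{\pm1\}^n$ and $\alpha_k,\sigma_k\ge0$ be $\mathcal G_k$-measurable, where $\mathcal G_{k+1}$ is generated by $\mathcal G_k$ and the observation $\alpha_k\langle a_k,\xi\rangle/n+\sigma_k\eta_k$. Put*
$$\kappa_k=\sum_{s<k}\min\Big\{1,\frac{\alpha_s^2}{n\sigma_s^2}\Big\},\qquad Y_k=\frac{\|\xi\|_1-\langle a_k,\xi\rangle}n,$$
*where terms with $\alpha_s=0$ count as zero. Then:*

1. *If $E\in\mathcal G_1$ and $\kappa_k\le n/16$ on $E$, then $\mathbb E\big[Y_k\mathbb 1_E\mathbb 1\{\|\xi\|_2\le8\sqrt n\}\big]\ge\mathbb P(E)/4$.*
2. *$\mathbb P(\kappa_k\le n/16,\ Y_k<1/12)\le3e^{-n/200}$.*

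*Proof of the lower bound in Theorem 4.1.* Fix $(B,T,u)$ with $M\le d/64$ and $N>0$. Put $\alpha=\min\{1,d/\sqrt S\}$ and
$$\mathcal D(z)=\frac{\alpha\,\mathbb 1\{z\in B\}}{\sqrt d}\{\pm1\}^d,\qquad \mu=\frac{\xi}{8\sqrt d},\quad\xi\sim\mathcal N(0,I_d),\qquad\epsilon_k=\sigma_k\eta_k .$$
Apply Lemma 4.7 with $n=d$ and $\alpha_k=\alpha\mathbb 1\{z_k\in B\}/8$. Let $\mathcal G_1$ be generated by all the pairs $(z_k,\sigma_k)$ and the learner's random seed. The regret in round $k$ equals $\alpha_kY_k$. For $k\le T$,
$$\mathbb E[\kappa_k]\le M+\frac{\alpha^2S}{64d}\le\frac d{32}.$$
Let $E_k=\{z_k\in B,\ \kappa_k\le d/16\}$. Since $\kappa_k$ is independent of $z_k$, Markov's inequality gives $\mathbb P(E_k)\ge\frac12\mathbb P(z_k\in B)$. Therefore
$$\mathbb E\big[\mathrm{Regret}(K)\,\mathbb 1\{\|\mu\|_2\le1\}\big]\ \ge\ \frac\alpha{32}\sum_{k\le T}\mathbb P(E_k)\ \ge\ \frac{\alpha N}{64}\ \ge\ \frac1{64}\min\Big\{\frac{N^2}S,\ \frac{dN}{\sqrt S}\Big\},$$
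where the first inequality is part 1 of Lemma 4.7, and the last uses $S\ge N$, which holds because $\sigma_k\le1$. Hence some $\mu$ in the unit ball has at least this expected regret. Taking the supremum over $(B,T,u)$ completes the proof. ∎

## 5 Minimax Regret with an Adaptive Schedule

### 5.1 Main Results

The guarantee for Algorithm 1 does not need independence.

**Theorem 5.1.** *Consider any instance and any adaptive schedule. Let $b_k$ be nondecreasing, $\mathcal F_k$-measurable and available to the learner in round $k$, with $\Lambda_{\bar m}(P_1,\dots,P_k)\le b_k\le K$. Then Algorithm 1 satisfies*
$$\mathbb E\bigg[\frac{\mathrm{Regret}(K)}{\sqrt{1+b_K}}\bigg]\le503\,L^{7/2}\,\Gamma=O(d\log^{9/2}K).$$

For lower bounds we adopt the adversaries of He and Gu (2025). They select $\sigma_k$ from the history, do not know $\mu$, and may be trying to help the learner.

#### 5.1.1 Weak Adversary

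A weak adversary selects $\sigma_k$ before $z_k$ is drawn.

**Theorem 5.2 (Weak Adversary).** *Let $d\ge C_0L^3$, and let the contexts be i.i.d. with a non-atomic law. For every algorithm and weak adversary, there is an instance with Gaussian noise on which the following holds with probability at least $1-1/K$. If the realized value $\Lambda=\Lambda_d^{\rm iid}(\sigma_{1:K})$ is at least $d^2$, then*
$$\mathrm{Regret}(K)\ge c\,d\sqrt\Lambda/L^5 .$$

For a matching upper bound, include $\sigma_k$ in $\mathcal F_k$ and take $b_k=\Lambda^{\rm iid}_{\bar m}(\sigma_{1:k})$. This depends only on the variances observed so far. By Theorem 5.1 and Markov's inequality, the regret is $O(d\sqrt{1+\Lambda}\,\log^5K)$ with probability at least $0.99$.

#### 5.1.2 Strong Adversary

A strong adversary selects $\sigma_k$ after seeing $z_k$ and $\mathcal D(z_k)$. He and Gu showed that it can hold the regret to $O(d)$ while $\Lambda^{\rm tot}\ge K/2$. A lower bound in terms of effective variance survives.

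**Theorem 5.3 (Strong Adversary).** *Let $d\ge C_0L^3$. For every algorithm and strong adversary, the conclusion of Theorem 5.2 holds with $\Lambda=\Lambda^{\rm fix}_{d/(256L^2)}(\sigma_{1:K})$, on an instance with a fixed decision set.*

For fixed decision sets, Theorem 5.1 gives the corresponding upper bound with $b_k=\Lambda^{\rm fix}_{\bar m}(\sigma_{1:k})$.

### 5.2 Proof Sketch of Theorem 5.1

**Replacing the Confidence Radius.** The error $\hat\mu_k-\mu$ is a sum of at most $L$ future increments $\delta_J$ of the estimator, indexed by dyadic time blocks $J$. Let $T_J$ be the start of $J$, and let $\beta_J=\|\delta_J\|_{V_{T_J}}$. Confidence ellipsoids give $\beta_J^2=\tilde O(d)$ for each block. Lemma A.1 gives $\sum_J\beta_J^2=\tilde O(d)$ in expectation.

**Splitting the Contexts.** Fix an accuracy $\gamma$. Let $B_J$ consist of the contexts for which $J$ is the last block that moves the estimate of some $\gamma$-optimal action by about $\gamma$. Such an action has width at least $u_J\approx\gamma/\beta_J$ in all rounds up to $T_J$. So the algorithm is offered a nearly optimal and informative action whenever a context in $B_J$ appears before then.

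The total information is $\tilde O(d)$ and the sets $B_J$ are disjoint. The triples $(B_J,T_J,u_J)$ therefore satisfy $\sum_JM_J\le\bar m$ and $\sum_Ju_J^2S_J=\tilde O(d)$. Up to logarithms and an additive $\tilde O(d)$, the regret at accuracy $\gamma$ is then at most
$$\sum_J\gamma N_J\approx\sum_J\beta_Ju_JN_J\le\sqrt{\Lambda_{\bar m}}\sum_J\beta_J\sqrt{u_J^2S_J}=\tilde O\big(d\sqrt{\Lambda_{\bar m}}\big).$$

**Dependence on the Future.** The sets $B_J$ depend on the whole trajectory. This is harmless because we fix the trajectory and integrate pointwise inequalities against the laws $P_k$. No concentration inequality is ever applied to $B_J$. Appendix A gives the full proof.

## 6 Conclusion and Future Work

The effective variance governs the minimax regret of heteroscedastic linear bandits for arbitrary context distributions, within the limits stated in Remark 4.6. Three questions remain. One is to locate the exact discarding threshold when contexts have atoms. Another is to match every schedule without being told a bound on its effective variance; we have shown how to compute this bound online for fixed and for i.i.d. contexts. The last is to find the analogous quantity for nonlinear reward classes, where Lemma A.1 has no evident substitute.

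## Appendix A Proof of Theorem 5.1

Write $e_k=\hat\mu_k-\mu$. The following lemma is proved in Appendix C.2.

**Lemma A.1 (Variation of the ridge estimator).** *For any policy and any deterministic times $1\le t_0<\dots<t_p=K$,*
$$\mathbb E\Big[\|e_K\|^2_{V_K}+\frac12\sum_{j<p}\|e_{t_{j+1}}-e_{t_j}\|^2_{V_{t_j}}\Big]\le1+2\Gamma .$$

*Proof of Theorem 5.1.* Let $\pi_k(z,\sigma)$ be the action that Algorithm 1 would play in round $k$ if shown $(z,\sigma)$. This function is determined by $\mathcal F_k$. Put
$$G_k(z,\sigma)=g_k(\pi_k(z,\sigma),\sigma),\qquad W=\sum_{k=1}^K\int G_k\,dP_k .$$
Lemma D.1 gives $\sum_kG_k(z_k,\sigma_k)\le2\Gamma$. By Lemma D.2, with probability at least $1-1/K$ we have $W\le4\Gamma+2\log K\le5\Gamma$. Let $\mathcal E=\{W\le5\Gamma\}$.

**Step 1: Dyadic blocks.** For each level $i\in\{0,\dots,L-2\}$, the blocks of level $i$ are the intervals
$$J=[s,t]=[K-(j+1)2^i,\ K-j2^i],\qquad j\ge0,\ s\ge1 .$$
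For such a block put $T_J=s$ and $\delta_J=e_s-e_t$. Add one terminal block with $T_J=K$ and $\delta_J=e_K$. The binary expansion of $K-k$ shows that
$$e_k\text{ is a sum of at most }L\text{ vectors }\delta_J,\text{ each with }T_J\ge k. \tag{1}$$
Let $\beta_J=\|\delta_J\|_{V_{T_J}}$ and $Q=1+\sum_J\beta_J^2$. Applying Lemma A.1 to each level and using $\Gamma\ge2$, we get
$$\mathbb E[Q]\le2L(1+2\Gamma)\le5L\Gamma. \tag{2}$$

Steps 2–5 are deterministic statements about a fixed trajectory.

**Step 2: A pointwise error bound.** Let $\gamma_0=4L\sqrt Q/K$. Call $\gamma$ a *scale* if $\gamma\in\{4,2,1,\frac12,\dots\}$ and $\gamma\ge\gamma_0$. There are at most $L$ scales, and their sum is at most $8$.

Say that $J$ *moves* $z$ at scale $\gamma$ if some $x\in\mathcal D(z)$ satisfies
$$\Delta(z,x)\le\gamma\qquad\text{and}\qquad|\langle x,\delta_J\rangle|\ge\frac{\gamma}{4L}. \tag{3}$$
Order the blocks by $T_J$, breaking ties in a fixed way. Let $B_{\gamma,J}$ be the set of $z$ for which $J$ is the last block that moves $z$ at scale $\gamma$. For each $\gamma$, these sets are measurable and disjoint. Define
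$$\rho_k(z)=\gamma_0+\sum_\gamma\sum_J\gamma\,\mathbb 1\{z\in B_{\gamma,J},\ k\le T_J\}.$$
We claim that for all $k$, $z$ and $x\in\mathcal D(z)$,
$$|f_k(x)-\langle\mu,x\rangle|\le\tfrac12\max\{\Delta(z,x),\rho_k(z)\}. \tag{4}$$

Let $h$ denote the maximum on the right. If $h\ge4$, then (4) holds because its left side is at most $2$. Otherwise, since $h\ge\gamma_0$, there is a scale $\gamma$ with $h<\gamma\le2h$. No block with $T_J\ge k$ moves $z$ at this scale, because that would force $\rho_k(z)\ge\gamma$. As $\Delta(z,x)\le\gamma$, every such block has $|\langle x,\delta_J\rangle|<\gamma/(4L)$. By (1), $|\langle x,e_k\rangle|\le\gamma/4\le h/2$. Clipping cannot increase the error, so (4) follows.

**Step 3: Consequences of the index rule.** Fix $(k,z,\sigma)$ and abbreviate $\pi_k=\pi_k(z,\sigma)$ and $G_k=G_k(z,\sigma)$. Every $x\in\mathcal D(z)$ satisfies
$$f_k(x)+\lambda_kg_k(x,\sigma)\le f_k(\pi_k)+\lambda_kG_k. \tag{5}$$
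Apply (4) to $x$ and to $\pi_k$, and bound each maximum by a sum. This gives
$$\tfrac12\Delta(z,\pi_k)+\lambda_kg_k(x,\sigma)\le\lambda_kG_k+\tfrac32\Delta(z,x)+\rho_k(z). \tag{6}$$
Taking $x$ optimal yields
$$\Delta(z,\pi_k)/\lambda_k\le2G_k+2\rho_k(z)/\lambda_k. \tag{7}$$

Now suppose that $z\in B_{\gamma,J}$ and $k\le T_J$, and let $x$ satisfy (3). Then $\beta_J>0$ and
$$\|x\|_{V_k^{-1}}\ \ge\ \|x\|_{V_{T_J}^{-1}}\ \ge\ u_{\gamma,J}:=\frac\gamma{4L\beta_J}\ \ge\ \frac1K,$$
where the first inequality uses $V_k\preceq V_{T_J}$, the second uses Cauchy–Schwarz, and the third uses $\gamma\ge\gamma_0$ and $\beta_J\le\sqrt Q$. There are two cases.

- If $\sigma\le u_{\gamma,J}$, then $g_k(x,\sigma)=1$. Since $|f_k|\le1$ and $\lambda_k\ge4$, (5) gives $G_k\ge1/2$.
- If $\sigma>u_{\gamma,J}$, then $g_k(x,\sigma)\ge u_{\gamma,J}^2/\sigma^2$. We can then use (6) with $\Delta(z,x)\le\gamma\le\rho_k(z)$.

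Hence, for $z\in B_{\gamma,J}$ and $k\le T_J$,
$$\mathbb 1\{\sigma\le u_{\gamma,J}\}\le2G_k,\qquad\frac{u_{\gamma,J}^2}{\sigma^2}\mathbb 1\{\sigma>u_{\gamma,J}\}\le G_k+\frac{5\rho_k(z)}{2\lambda_k}. \tag{8}$$

**Step 4: Bringing in the effective variance.** Define the finite quantities
$$\Phi_t=\sum_{k\le t}\int\rho_k\,dP_k,\qquad\Psi=\sum_{k\le K}\frac1{\lambda_k}\int\rho_k\,dP_k,\qquad U=W+\tfrac52\Psi .$$
Fix $t\in[K]$. For each nonempty $B_{\gamma,J}$, let $M_{\gamma,J},N_{\gamma,J},S_{\gamma,J}$ be the sums of Definition 3.1 for the triple $(B_{\gamma,J},\min\{T_J,t\},u_{\gamma,J})$. Integrate (8) over $\{z\in B_{\gamma,J}\}$ against $P_k$, and sum over $k\le\min\{T_J,t\}$ and over $J$. By disjointness, for each scale $\gamma$,
$$\sum_JM_{\gamma,J}\le2W,\qquad\sum_Ju_{\gamma,J}^2S_{\gamma,J}\le U. \tag{9}$$

Assume $\mathcal E$ from now on. Then each $M_{\gamma,J}\le10\Gamma=\bar m$, so $N_{\gamma,J}\le\sqrt{b_tS_{\gamma,J}}$ by the hypothesis on $b_t$. Consequently,
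$$\sum_J\gamma N_{\gamma,J}\le4L\sqrt{b_t}\sum_J\beta_J\sqrt{u_{\gamma,J}^2S_{\gamma,J}}\le4L\sqrt{b_tQU},$$
where the first inequality uses $\gamma=4L\beta_Ju_{\gamma,J}$, and the second uses Cauchy–Schwarz and (9). Summing over scales,
$$\Phi_t=K\gamma_0+\sum_{\gamma,J}\gamma\,(M_{\gamma,J}+N_{\gamma,J})\le H\sqrt{1+b_t},\qquad H:=4L\sqrt Q+16W+4L^2\sqrt{QU}. \tag{10}$$

**Step 5: Solving for $\Psi$.** By (10), $\Phi_t\le HL^{-7/2}\lambda_t$ for every $t$. Summation by parts gives
$$\Psi=\frac{\Phi_K}{\lambda_K}+\sum_{t<K}\Phi_t\Big(\frac1{\lambda_t}-\frac1{\lambda_{t+1}}\Big)\le\frac H{L^{7/2}}\Big(1+\log\frac{\lambda_K}{\lambda_1}\Big)\le\frac H{L^{5/2}},$$
where the first inequality uses $1-y\le\log(1/y)$, and the second uses $\frac12\log(1+K)\le L-1$. Put $q=Q/L$. Since $L\ge2$, the AM–GM inequality gives
$$\Psi\le2\sqrt q+3W+4\sqrt{qU}\le(1+q)+3W+\Big(20q+\frac W5+\frac\Psi2\Big).$$
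Thus $\Psi\le2+42q+7W$. By (7), on $\mathcal E$,
$$\sum_k\frac1{\lambda_k}\int\Delta(z,\pi_k(z,\sigma))\,dP_k\le2W+2\Psi\le4+84q+80\Gamma. \tag{11}$$

**Step 6: Taking expectations.** Off $\mathcal E$, the left side of (11) is at most $K/2$. Its expectation equals $\mathbb E\sum_k\Delta(z_k,x_k)/\lambda_k$, because $\lambda_k$ and $\pi_k$ are $\mathcal F_k$-measurable. Using $\lambda_k\le\lambda_K$ and (2),
$$\mathbb E\big[\mathrm{Regret}(K)/\lambda_K\big]\le\tfrac12+4+420\Gamma+80\Gamma\le503\Gamma .$$
This completes the proof of Theorem 5.1. ∎

## Appendix B Proof of Theorems 5.2 and 5.3

*Proof of Theorem 5.2.* Let $n=\lfloor d/L^2\rfloor\ge d/(2L^2)$ and $\iota=\log(4K^2L^2)$. For large enough $C_0$, we have $n\ge\max\{128,32\iota\}$. Let $B_0=\mathcal Z$, and for $i\in[L-1]$ choose a set $B_i$ of probability $2^{-i}$.

Split $nL^2$ of the coordinates into groups of size $n$, indexed by $(i,j)\in\{0,\dots,L-1\}^2$, and set the remaining coordinates to zero. Use Gaussian noise, and define
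$$\mathcal D(z)=\prod_{i,j}\frac{2^{-j}\mathbb 1\{z\in B_i\}}{L\sqrt n}\{\pm1\}^n,\qquad\mu=\frac{\xi}{2L\sqrt n},\quad\xi\sim\mathcal N(0,I_{nL^2}).$$
All actions have norm at most one. The regret is a sum of nonnegative contributions from the groups.

For group $(i,j)$, let $\mathcal G_1$ be generated by the other groups of $\xi$, all the contexts, and the seeds of the learner and the adversary. Subtracting the contribution of the other groups from each reward gives the setting of Lemma 4.7, with
$$\alpha_k=\frac{2^{-j}\mathbb 1\{z_k\in B_i\}}{2L^2}\le\frac{2^{-j}}8 .$$
The group contributes $\alpha_kY_k$ to the regret of round $k$.

With probability at least $1-1/K$, the following hold simultaneously for all groups and all $k,T\in[K]$:

- (a) $\|\mu\|_2\le1$, and $\kappa_k\le n/16$ implies $Y_k\ge1/12$;
- (b) $\kappa_{T+1}\le2^{1-i}\sum_{k\le T}\min\{1,4^{-j}/(64n\sigma_k^2)\}+\iota$;
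- (c) $|\{k\le T:z_k\in B_i\}|\ge2^{-i-1}T-\iota$.

Indeed, by Gaussian concentration and part 2 of Lemma 4.7, (a) fails with probability at most $e^{-n/2}+3KL^2e^{-n/200}$. This is at most $1/(2K)$ for large $C_0$. Items (b) and (c) follow from Lemma D.2 in the natural filtration of the interaction, since $z_k$ is independent of the past and of $\sigma_k$. Together they fail with probability at most $2KL^2e^{-\iota}=1/(2K)$.

Work on this event. Fix $(T,u)$, let $M,N,S$ be the realized values of $M_{T,u},N_{T,u},S_{T,u}$, and assume $N>0$. Put
$$p=\min\Big\{1,\frac n{128M}\Big\}\ge\frac1K,\qquad\alpha=\min\Big\{1,\frac n{\sqrt{2pS}}\Big\}.$$
We claim that
$$\mathrm{Regret}(K)\ge\frac{\alpha pN/8-\iota}{24L^2}. \tag{12}$$
If $\alpha<1/K$, the right side is negative. Otherwise choose the group with $2^{-i}\in(p/2,p]$ and $2^{-j}\in(\alpha/2,\alpha]$. By (b),
$$\kappa_{T+1}\le2pM+\frac{2p\alpha^2S}{64n}+\iota\le\frac n{64}+\frac n{64}+\frac n{32}=\frac n{16}.$$
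By (a), every round $k\le T$ with $z_k\in B_i$ then costs at least $2^{-j}/(24L^2)$. Counting these rounds with (c) proves (12).

Let $v=pN^2/S$. Since $S\ge N$, we have $\alpha pN\ge\min\{v,n\sqrt{v/2}\}$. Suppose that $\Lambda\ge d^2$, and choose $(T,u)$ to maximize $v$. Then
$$v=\Lambda^{\rm iid}_{n/128}\ge\frac n{128d}\,\Lambda\ge\frac\Lambda{256L^2},\qquad\text{so}\qquad\alpha pN\ge\frac{d\sqrt\Lambda}{128L^3}\ge16\iota,$$
where the last inequality holds for large $C_0$. Now (12) gives $\mathrm{Regret}(K)\ge c\,d\sqrt\Lambda/L^5$.

The event we used has probability at least $1-1/K$ under the prior, and it requires $\|\mu\|_2\le1$. So it has conditional probability at least $1-1/K$ for some fixed $\mu$ in the unit ball. ∎

*Proof of Theorem 5.3.* Use the same construction with every $B_i=\mathcal Z$, so that the decision set is fixed. The proof of (a) is unchanged, and (b) and (c) hold deterministically for $i=0$. Consider only pairs $(T,u)$ with $M\le d/(256L^2)\le n/128$. For these, $p=1$ and $i=0$, so (12) holds. The largest value of $v$ among them is $\Lambda$, and we conclude as before. ∎

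## Appendix C Proof of Key Lemmas

### C.1 Proof of Lemma 4.7

By Gaussian conjugacy, the conditional law of $\xi$ given $\mathcal G_k$ is $\mathcal N(\bar\xi_k,\Sigma_k)$. Here $\Sigma_1=I$ and, with $v=\alpha_ka_k/n$,
$$\Sigma_{k+1}=\Sigma_k-\frac{\Sigma_kvv^\top\Sigma_k}{\sigma_k^2+v^\top\Sigma_kv},$$
with no update if the denominator vanishes. Since $0\preceq\Sigma_k\preceq I$ and $\|v\|_2^2=\alpha_k^2/n$, the trace drops by at most
$$\frac{v^\top\Sigma_kv}{\sigma_k^2+v^\top\Sigma_kv}\le\min\Big\{1,\frac{\alpha_k^2}{n\sigma_k^2}\Big\}.$$
So $A_k=I-\Sigma_k\succeq0$ satisfies $\operatorname{tr}A_k\le\kappa_k$.

*Part 1.* Assume $\mathbb P(E)>0$. The event $E$ is independent of $\xi$, so
$$\mathbb E[\|\bar\xi_k\|_2^2\mid E]=n-\mathbb E[\operatorname{tr}\Sigma_k\mid E]\le n/16 .$$
Hence $\mathbb E[\langle a_k,\xi\rangle\mid E]=\mathbb E[\langle a_k,\bar\xi_k\rangle\mid E]\le n/4$, and $\mathbb E[Y_k\mid E]\ge\sqrt{2/\pi}-1/4$. On $\{\|\xi\|_2>8\sqrt n\}$ we have $Y_k\le2\|\xi\|_2/\sqrt n\le\|\xi\|_2^2/(4n)$. Removing this event thus lowers the conditional mean by at most $1/4$. Finally, $\sqrt{2/\pi}-1/2>1/4$.

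*Part 2.* Since $I-\Sigma_k/2=(I+A_k)/2\preceq I$,
$$\mathbb E\big[e^{\|\xi\|_2^2/4}\mid\mathcal G_k\big]=\frac{\exp\big(\frac14\bar\xi_k^\top(I-\Sigma_k/2)^{-1}\bar\xi_k\big)}{\det(I-\Sigma_k/2)^{1/2}}\ge2^{n/2}\exp\Big(\frac{\|\bar\xi_k\|_2^2}4-\frac{\operatorname{tr}A_k}2\Big).$$
The left side has mean $2^{n/2}$. Markov's inequality gives $\mathbb P(\kappa_k\le n/16,\ \|\bar\xi_k\|_2^2>n/4)\le e^{-n/32}$.

Given $\mathcal G_k$, the variable $\langle a_k,\xi-\bar\xi_k\rangle/n$ is a centered Gaussian with variance at most $1/n$. It exceeds $0.1$ with probability at most $e^{-n/200}$. The function $\|\xi\|_1/n$ is $n^{-1/2}$-Lipschitz, so it falls below $\sqrt{2/\pi}-0.1$ with probability at most $e^{-n/200}$. Outside these three events, $\kappa_k\le n/16$ implies
$$Y_k\ge\sqrt{2/\pi}-0.1-0.1-0.5>1/12 .$$
This completes the proof. ∎

### C.2 Proof of Lemma A.1

The proof restarts a least-squares recursion in the style of Lai and Wei (1982) at each $t_j$, keeping only half of the accumulated curvature. The other half pays for the increment.

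Let $\tilde x_k=x_k/\bar\sigma_k$ and $\tilde\epsilon_k=\epsilon_k/\bar\sigma_k$. Define
$$\ell_k(v)=(\langle\tilde x_k,v\rangle-\tilde\epsilon_k)^2-\tilde\epsilon_k^2,\qquad F_t(v)=\|v+\mu\|_2^2+\sum_{k<t}\ell_k(v).$$
Up to a constant, $F_t(v)$ is the ridge objective at $\mu+v$. Hence $F_t(v)=F_t(e_t)+\|v-e_t\|_{V_t}^2$. Setting $v=0$ gives $F_t(e_t)=\|\mu\|_2^2-\|e_t\|_{V_t}^2$.

Fix $s<t$, and for $s\le j\le t$ put
$$R_j(v)=\tfrac12\|v-e_s\|_{V_s}^2+\sum_{s\le k<j}\ell_k(v).$$
The identity $F_t(e_t)=F_s(e_t)+\sum_{s\le k<t}\ell_k(e_t)$ becomes
$$\|e_t\|_{V_t}^2-\|e_s\|_{V_s}^2+\tfrac12\|e_t-e_s\|_{V_s}^2=-R_t(e_t)\le-\min R_t. \tag{13}$$

We have $\min R_s=0$. Moreover, $R_j(v)=\min R_j+\|v-v_j\|^2_{D_j}$, where $D_j=V_j-V_s/2\succeq V_j/2$ and the minimizer $v_j$ is determined before round $j$. Put $h_j=\|\tilde x_j\|^2_{D_j^{-1}}$ and $w_j=\|\tilde x_j\|^2_{V_j^{-1}}$, so that $h_j\le2w_j$. Minimizing the quadratic $R_j+\ell_j$ gives
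$$\min R_{j+1}-\min R_j=\frac{(\langle\tilde x_j,v_j\rangle-\tilde\epsilon_j)^2}{1+h_j}-\tilde\epsilon_j^2 .$$
All terms are integrable, because $v_j$ and $e_j$ are bounded in norm by a deterministic multiple of $1+\sum_k|\epsilon_k|$.

Given the past and $(z_j,\sigma_j,x_j)$, the variable $\tilde\epsilon_j$ has mean zero and variance at most one. The conditional mean of the last display is therefore at least
$$-\frac{h_j}{1+h_j}\ge-\frac{2w_j}{1+w_j}\ge-2\log(1+w_j).$$
So the left side of (13) has mean at most $2\,\mathbb E\sum_{s\le j<t}\log(1+w_j)$.

We may assume $t_0=1$, since prepending the time $1$ adds a nonnegative term. Sum (13) over consecutive times. The first two terms telescope, $\|e_1\|_{V_1}^2=\|\mu\|_2^2\le1$, and Lemma D.1 bounds the sum of logarithms by $\Gamma$. ∎

## Appendix D Auxiliary Lemmas

**Lemma D.1 (Elliptical potential, cf. Abbasi-Yadkori et al. 2011).** *With $w_k=\|x_k\|^2_{V_k^{-1}}/\bar\sigma_k^2$,*
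$$\frac12\sum_{k\le K}\min\{1,w_k\}\le\sum_{k\le K}\log(1+w_k)=\log\det V_{K+1}\le\Gamma .$$

*Proof.* Use $\min\{1,w\}\le2\log(1+w)$, the matrix determinant lemma, and $V_{K+1}\preceq(1+K^3)I$. ∎

**Lemma D.2.** *Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration, and let $\bar X_k$ be the conditional mean of $X_k$ given the past. For $\iota>0$, each of the inequalities*
$$\sum_kX_k\le2\sum_k\bar X_k+\iota,\qquad\sum_kX_k\ge\frac12\sum_k\bar X_k-\iota$$
*fails with probability at most $e^{-\iota}$.*

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum_k(X_k-2\bar X_k)$ and $\exp\sum_k(\bar X_k/2-X_k)$ have mean at most one. Apply Markov's inequality. ∎

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Ehrenfeucht, A., Haussler, D., Kearns, M. and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation* 82.
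- Hanna, O. A., Yang, L. F. and Fragouli, C. (2023). Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*.
- He, J. and Gu, Q. (2025). Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020.
- Hung, Y.-H., Hsieh, P.-C., Liu, X. and Kumar, P. R. (2021). Reward-biased maximum likelihood estimation for linear stochastic bandits. *AAAI*.
- Jia, Z., Qian, J., Rakhlin, A. and Wei, C.-Y. (2024). How does variance shape the regret in contextual bandits? arXiv:2410.12713.
- Jun, K.-S., Bhargava, A., Nowak, R. and Willett, R. (2017). Scalable generalized linear bandits: Online computation and hashing. *NeurIPS*.
- Kirschner, J. and Krause, A. (2018). Information directed sampling and bandits with heteroscedastic noise. *COLT*.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.
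- Oh, M.-h. and Lee, H. (2026). Linear contextual bandits with quasi-optimism. arXiv:2612.09742.
- Rusmevichientong, P. and Tsitsiklis, J. N. (2010). Linearly parameterized bandits. *Mathematics of Operations Research* 35.
- Xu, Y. and Zeevi, A. (2020). Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.
- Zhao, H., He, J., Zhou, D., Zhang, T. and Gu, Q. (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*.
- Zhao, H., Jin, T., Wang, W., Tan, V. Y. F., Xu, P. and Gu, Q. (2026). Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679.
- Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
- Zhou, D., Gu, Q. and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
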